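# Sustaining Long-Term Fairness with a Fixed Decision Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which decision models, deployed without change, keep the path-specific long-term fairness measure of Hu and Zhang exactly zero at every time step. We consider binary decisions that do not read the protected attribute, and groups that start from different feature distributions but share time-invariant dynamics. For features in $[0,1]^d$ and a Baire-generic choice of initial densities and of transition densities continuous in total variation, the answer depends on the number of groups. With two groups, nonconstant deterministic solutions exist, but none of them thresholds a continuous score. With three groups, nonconstant solutions exist, but all of them are randomized. With four or more, the only solutions are lotteries, which ignore the features. For $n$ feature values, $m\ge4$ groups and almost every environment, fairness at the first $T$ steps forces a lottery when $(m-1)T>n$, and does not when $(m-1)T\le n-2$.

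## Introduction

Decisions change the people who receive them, so a model that is fair today may be unfair later (Liu et al. 2018; D'Amour et al. 2020). Hu and Zhang (2022) address this by deploying one model at every step of a time-lagged causal graph and constraining a path-specific effect at a target time $t^*$. However, deployment seldom ends at the target time. Suppose a bank tunes its lending rule so that all groups have the same approval rate in the fifth year. In the sixth year the rule meets a population that its own decisions have changed again. Which rules become fair and then stay fair?

Two things make this question difficult. Firstly, the model determines both the decisions and the population on which they are measured, so the constraints are nonlinear. Secondly, counting constraints gives no answer. With continuous features there are infinitely many unknowns and infinitely many constraints. With finitely many feature values, a model can make almost all of its constraints redundant.

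In this paper, we answer the question for exact fairness in generic environments, assuming that the groups share time-invariant dynamics and the model does not read the protected attribute. Call a model *permanently fair* if the effect vanishes at every step. A lottery, which accepts everyone with the same probability, always qualifies. For continuous features, Theorem 3 gives the following picture outside a meagre set of environments.

| Groups | Permanently fair models other than lotteries |
|---|---|
| 2 | They exist, and some are deterministic. |
| 3 | They exist, and none is deterministic. |
| 4 or more | There are none. |

Theorem 4 treats fairness that begins at an arbitrary step $t^*$, again generically. Already for two groups, every nonconstant classifier that thresholds a continuous score is unfair at infinitely many steps. For four or more groups, fairness from $t^*$ on holds exactly when an individual's chance of acceptance at $t^*$ does not depend on their initial features. These results rest on an analysis of finite feature spaces, where the conclusions hold for Lebesgue-almost every environment (Theorems 1 and 2).

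We know of no earlier result on how the number of groups limits lasting fairness. The phenomenon is specific to keeping one model. If the model may change at each step, Lyapunov's theorem supplies deterministic classifiers on $[0,1]^d$ that accept exactly half of every group at every step, for any number of groups.

**Related Work.** Earlier studies re-impose a static constraint at each step (Zhang et al. 2020), constrain cumulative rewards (Wen, Bastani, and Topcu 2021), or seek a fixed policy with a fair stationary distribution (Rateike, Valera, and Forré 2024). Alamdari et al. (2024) distinguish fairness in the long term from fairness at all times and study the role of memory. More recent work analyzes the price of fairness in repeated selection (Jabbari and Wang 2026) and corrects decisions at run time (Cano, Henzinger, and Kueffner 2026).

The closest result is due to Nilforoshan et al. (2022), who show in a static setting that path-specific fairness conditional on all covariates can force a constant policy. That requirement imposes equations at every covariate value, whereas ours compares only group averages. Randomization can be removed under finitely many integral constraints (Dvoretzky, Wald, and Wolfowitz 1951), including in atomless discounted Markov decision processes (Feinberg and Piunovskiy 2019). Under our infinitely many constraints, a density version survives generically for two groups and fails for three. Our dimension count is in the tradition of generic observability (Aeyels 1981; Sontag 2002), and obtaining extreme points by Baire category goes back at least to Cellina (1980).

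## Preliminaries

For a density or row vector $\nu$, a kernel $K$ and a bounded function $f$, we use the usual products $\nu f$, $\nu K$ and $Kf$. Products and powers of functions are pointwise. Functions on $[0,1]^d$ that agree almost everywhere are identified.

### Structural Causal Model

We use the time-lagged graph in Figure 1 of Hu and Zhang (2022), with a protected attribute $S\in\{1,\dots,m\}$, $m\ge2$. Given $S=s$, the first feature vector has law $\mu_s$. Features then move by a kernel $P_0$ after a rejection and by $P_1$ after an acceptance. We call $E=(P_0,P_1,\mu_1,\dots,\mu_m)$ an *environment* and put
$$B=P_1-P_0,\qquad r=m-1,\qquad \delta_s=\mu_s-\mu_m\quad(1\le s\le r).$$

A *model* is a function $p$ giving the probability $p(x)\in[0,1]$ of acceptance. Deploying it is a soft intervention on every decision, under which the features follow the kernel $K_p$ given by
$$K_pf=P_0f+p\cdot Bf. \tag{1}$$
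If $S$ is set to $s$ along the paths through the initial features, the probability of acceptance at step $t$ is $\mu_sK_p^{t-1}p$. This is Eq. (1) of Hu and Zhang. For a model that reads $S$, their formula uses only its branch at the reference value of $S$, and our fairness results apply to that branch.

### Generic Properties

A property is *generic* in a complete metric space if it holds on a countable intersection of dense open sets. We use three standard facts. A set of negative dimension is understood to be empty.

**Fact 1** (fibre dimension; van den Dries 1998, Chapter 4). Let $Z\subset\mathcal A\times H$, with all three sets semialgebraic and $\mathcal A$ open in an affine space. Suppose $\{a:(a,h)\in Z\}$ has codimension at least $\kappa$ for every $h$. Then for almost every $a$, the set $\{h:(a,h)\in Z\}$ has dimension at most $\dim H-\kappa$.

**Fact 2** (Fort 1951). Let $F$ map a complete metric space to nonempty subsets of a compact metric space, with closed graph. A generic point $E$ has the following property: whenever $E_k\to E$ and $p\in F(E)$, there are $p_k\in F(E_k)$ with $p_k\to p$.

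**Fact 3** (Lyapunov 1940). For any finitely many integrable functions on $[0,1]^d$, some measurable function with values $\pm1$ is orthogonal to all of them.

## Formulating Lasting Fairness

We measure the path-specific effect at step $t$ in both directions by
$$\operatorname{gap}_t(p)=\max_{s\le r}\,\bigl|\delta_sK_p^{t-1}p\bigr|.$$

**Definition 1 (Lasting Fairness).** A model is *fair at step $t$* if $\operatorname{gap}_t(p)=0$. It is *fair from $t^*$ on* if this holds for all $t\ge t^*$, and *permanently fair* if it is fair from step $1$ on.

**Definition 2 (Lotteries and Forgetting).** A model is a *lottery* if it is constant, and *deterministic* if its values lie in $\{0,1\}$. It *forgets at $t^*$* if $K_p^{t^*-1}p$ is constant.

The value $(K_p^{t^*-1}p)(x)$ is the chance of acceptance at $t^*$ for someone who starts at $x$. A model that forgets at $t^*$ is therefore fair from $t^*$ on, whatever the groups are. Forgetting at step $1$ means being a lottery.

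Accuracy on a fixed training distribution is affine in $p$. Up to a constant, we write it as $\int up$ with $u$ integrable.

**Problem Formulation 1.** Given a model class $\mathcal H$, a tolerance $\tau$ and a window of $T$ steps, solve
$$\sup_{p\in\mathcal H}\int up\qquad\text{s.t.}\quad \operatorname{gap}_t(p)\le\tau,\quad t^*\le t<t^*+T.$$

The best lottery achieves $\max(0,\int u)$. We now study what else is feasible.

## Characterizing Fair Decision Models

Complete proofs are in the appendix.

### Finite Feature Spaces

Let the features take $n\ge2$ values. Environments with positive entries form an open subset of an affine space, and "almost every" refers to Lebesgue measure on it.

Fix $t^*$. The *order* of a pair $(p,v)$, with $v\in\mathbb R^n$, is the dimension of $\operatorname{span}\{K_p^{t-1}v:t\ge t^*\}$ modulo constants. The order of a model $p$ is that of $(p,p)$. Thus order zero means forgetting at $t^*$. Low order makes later constraints redundant, but is itself a restriction. The next lemma accounts for both effects.

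**Lemma 1.** *Fix $t^*,T\ge1$, $0\le j\le n-1$, and a semialgebraic set $H$ of pairs $(p,v)$ with $v$ nonconstant. For almost every environment, the pairs in $H$ of order $j$ that satisfy*
$$\delta_sK_p^{t-1}v=0\qquad(s\le r,\ \ t^*\le t<t^*+T)$$
*form a set of dimension at most $\dim H-(n-1-j)-r\min(j,T)$.*

When $\dim H=n$ and $j\le T$, the bound is $1-(m-2)j$, which does not involve $n$. For example, take $t^*=1$ and $j=1$. These models solve
$$K_pp=\lambda p+c \tag{2}$$
for some scalars $\lambda,c$. The two scalars leave two degrees of freedom, and each group after the first uses up one.

**Theorem 1.** *Fix $t^*$ and $T$, and let $F$ be the set of models that are fair at steps $t^*,\dots,t^*+T-1$. The following hold for almost every environment.*

*(a) Suppose $(m-1)T>n$. If $m=2$, then $\dim F\le1$. If $m=3$, every model in $F$ has order at most one, and only finitely many have order one. If $m\ge4$, every model in $F$ forgets at $t^*$.*

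*(b) Let $\mathcal H$ be a semialgebraic class, fixed in advance, with $\dim\mathcal H\le n-2$ and $\dim\mathcal H<(m-1)T$. Then $F\cap\mathcal H$ contains only lotteries.*

*(c) If $m\ge4$, $t^*=1$ and $(m-1)T>n$, there is a constant $C$, depending on the environment, such that every model satisfies*
$$\max p-\min p\le C\max_{t\le T}\operatorname{gap}_t(p).$$

The next theorem shows that four groups are needed, and that for $m\ge4$ the number of steps is right to within one.

**Theorem 2.** *(a) If $(m-1)T\le n-2$, almost every environment has a non-lottery model that is fair at steps $1,\dots,T$.*

*(b) If $m\in\{2,3\}$ and $n>m$, there is a nonempty open set of environments in which the permanently fair non-lotteries contain a nonempty manifold of dimension $3-m$.*

### Continuous Feature Spaces

Now let the features lie in $[0,1]^d$, $d\ge1$. We require each $\mu_s$ to be a density and each $x\mapsto P_y(x,\cdot)$ to be a continuous map into the densities with the $L^1$ norm. These environments form a complete space under the distance
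$$\max_s\|\mu_s-\mu_s'\|_1+\max_y\sup_x\|P_y(x,\cdot)-P_y'(x,\cdot)\|_1 .$$
Note that $P_yf$ is continuous for every bounded $f$. We give the set $\Pi$ of all measurable models the weak\* topology, in which $p_k\to p$ means $\int fp_k\to\int fp$ for every $f\in L^1$. It is compact and metrizable.

To use the finite results, divide $[0,1]^d$ into $n=k^d$ equal cubes $Q_i$, where $k\ge2$. Let the *cell* $C_i$ be the closed concentric cube with a fraction $1-1/k$ of the volume of $Q_i$, and let $\psi_i$ be the uniform density on it. Choose a continuous partition of unity $(\varphi_i)$ with $\varphi_i=1$ on $C_i$ and with support within distance $1/k$ of $Q_i$. A finite environment, written with bars, defines a *cell environment* of level $k$:
$$P_y(x,\cdot)=\sum_{i,l}\varphi_i(x)\bar P_y(i,l)\psi_l,\qquad \mu_s=\sum_i\bar\mu_s(i)\psi_i .$$
For a model $p$ put $\bar p_i=\psi_ip$. For $f\in L^1$ put $R_kf=\sum_i(\int_{Q_i}f)\psi_i$.

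**Lemma 2.** *(a) For each $t\ge0$, the number $\nu K_p^tp$ is jointly continuous in the environment, the model $p$ and the density $\nu$.*

*(b) In a cell environment, $(\sum_i\bar\nu_i\psi_i)K_p^tp=\bar\nu\bar K_{\bar p}^t\bar p$ for every row vector $\bar\nu$. In particular, $p$ and $\bar p$ have the same gaps.*

*(c) $R_kf\to f$ in $L^1$. Every environment is a limit of cell environments $E_k$ of level $k$, whose finite environments may be taken from prescribed dense sets.*

*(d) If $p_k\to p$ and the level-$k$ averages satisfy $\|\bar p_k-\bar p_k'\|_\infty\to0$, then $p_k'\to p$.*

Lemma 2 will transfer the impossibility statements. For existence, we need fair models that survive perturbation of the environment. Call an environment *regular* if its densities are bounded and bounded away from zero, and its kernels have finite rank. For a nonconstant model in such an environment, put $v_i=K_p^ip$ and let $j\ge1$ be least such that
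$$\sum_{i=0}^jq_iv_i=c,\qquad q_j=1, \tag{3}$$
for some scalars $q_i,c$. Define the *multiplier* of $p$ as the function $M=q_0+\sum_{i=1}^jq_iBv_{i-1}$.

**Lemma 3.** *Let $E$ be regular. Let $p$ be continuous, nonconstant and permanently fair, with $0<p<1$ and $M\equiv0$. Suppose that $m=2$, or that $m=3$ and $j=1$. For every $\varepsilon>0$, the $\varepsilon$-ball around $E$ contains a nonempty open set of environments, each having a permanently fair model $p'$ with $\|p'-p\|_\infty<\varepsilon$.*

The proof uses the feedback loop. We can change the effect $B$ of a decision while keeping $K_p$ fixed, and a suitable change makes the fairness equations nondegenerate.

With these two lemmas we obtain our main results.

**Theorem 3.** *For a generic environment on $[0,1]^d$, the following hold.*

*(a) If $m=2$, the deterministic permanently fair models are weak\* dense among all permanently fair models. In particular, nonconstant ones exist.*

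*(b) If $m=3$, permanently fair non-lotteries exist. Each satisfies Eq. (2), and none is deterministic.*

*(c) If $m\ge4$, every permanently fair model is a lottery.*

**Theorem 4.** *For a generic environment on $[0,1]^d$ and every $t^*\ge1$, the following hold.*

*(a) For any $m\ge2$, a model that is fair from $t^*$ on and constant on some nonempty open set is a lottery.*

*(b) For $m\ge4$, a model is fair from $t^*$ on if and only if it forgets at $t^*$.*

*(c) For any $m\ge2$, some non-lottery model forgets at step $2$.*

A classifier $\mathbb 1[h(x)\ge0]$ with continuous $h$ is constant on some open set. Part (a) therefore covers all such classifiers, however many parameters they have. It also shows that the nonconstant classifiers of Theorem 3(a) both accept and reject a set of positive measure in every ball. Part (c) shows that "forgets" cannot be replaced by "is a lottery" when $t^*\ge2$.

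The impossibility statements persist for a finite window and a small positive tolerance.

**Corollary 1.** *Fix a generic environment on $[0,1]^d$, $u\in L^1$ and $\varepsilon>0$. Assume either that*

- *$m\ge4$, $t^*=1$ and $\mathcal H=\Pi$; or that*
- *$m\ge2$, $t^*$ is arbitrary, and $\mathcal H$ consists of the models that are constant on at least one of finitely many given cubes.*

*Then there are $T$ and $\tau>0$ for which the value of Problem Formulation 1 exceeds that of the best lottery by at most $\varepsilon$.*

The second case includes all linear threshold classifiers, since each is constant on one of the $2^d$ cubes obtained by halving every coordinate.

## Case Study

Generic dynamics exclude many structured models, so we also examine a credit ladder in the style of Liu et al. (2018). Scores are $1,\dots,n$, and rejection leaves a score unchanged. Acceptance at score $x$ raises it by one with probability $\alpha_x$, lowers it by one with probability $\beta_x$, and otherwise leaves it unchanged. We assume $\alpha_n=\beta_1=0$ and that all other $\alpha_x,\beta_x$ are positive.

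**Proposition 1.** *For every such ladder and almost every choice of initial distributions for $m\ge3$ groups, every permanently fair model with $p>0$ is a lottery.*

The condition $p>0$ includes all logistic models. The threshold drops from four groups to three because multiplying $p$ by a constant preserves permanent fairness on a ladder. One degree of freedom is thus of no use in meeting the constraints.

## Conclusions and Future Work

We studied whether a fixed model can keep the long-term fairness measure at zero. In generic continuous environments with shared dynamics, permanent fairness allows nonconstant deterministic classifiers for two groups, requires nonconstant models to randomize for three, and leaves only lotteries for four. For finite feature spaces and at least four groups, we located the number of steps that forces a lottery to within one.

The results have three limitations. A generic statement does not decide any particular environment. Our constants $C$ and $\tau$ are not explicit, and $\tau$ may be very small, since mixing dynamics shrink late gaps on their own. Finally, the models we construct oscillate on fine scales, and we claim no useful accuracy for them. Quantitative bounds and group-dependent dynamics remain open.

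## Ethics Statement

These results concern exact equality under a model that is never updated. They support periodic auditing and retraining, and they do not justify merging or omitting protected groups.

## References

Aeyels, D. 1981. Generic observability of differentiable systems. *SIAM J. Control Optim.* 19.

Alamdari, P. A.; Klassen, T. Q.; Creager, E.; and McIlraith, S. A. 2024. Remembering to be fair: Non-Markovian fairness in sequential decision making. *ICML*.

Cano, F.; Henzinger, T. A.; and Kueffner, K. 2026. Energy shields for fairness. arXiv:2605.24926.

Cellina, A. 1980. On the differential inclusion $x'\in[-1,+1]$. *Atti Accad. Naz. Lincei Rend.* 69.

D'Amour, A.; et al. 2020. Fairness is not static: Deeper understanding of long term fairness via simulation studies. *FAT\**.

Dvoretzky, A.; Wald, A.; and Wolfowitz, J. 1951. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22.

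Feinberg, E. A.; and Piunovskiy, A. 2019. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM J. Control Optim.* 57.

Fort, M. K. 1951. Points of continuity of semi-continuous functions. *Publ. Math. Debrecen* 2.

Hu, Y.; and Zhang, L. 2022. Achieving long-term fairness in sequential decision making. *AAAI*. arXiv:2204.01819.

Jabbari, S.; and Wang, C. 2026. Price of fairness in short-term and long-term algorithmic selections. arXiv:2605.06227.

Liu, L. T.; Dean, S.; Rolf, E.; Simchowitz, M.; and Hardt, M. 2018. Delayed impact of fair machine learning. *ICML*.

Lyapunov, A. A. 1940. Sur les fonctions-vecteurs complètement additives. *Izv. Akad. Nauk SSSR Ser. Mat.* 4.

Nilforoshan, H.; Gaebler, J. D.; Shroff, R.; and Goel, S. 2022. Causal conceptions of fairness and their consequences. *ICML*.

Rateike, M.; Valera, I.; and Forré, P. 2024. Designing long-term group fair policies in dynamical systems. *FAccT*.

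Sontag, E. D. 2002. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wen, M.; Bastani, O.; and Topcu, U. 2021. Algorithms for fairness in sequential decision making. *AISTATS*.

Zhang, X.; et al. 2020. How do fair decisions fare in long-term qualification? *NeurIPS*.

## Appendix

### Proof of Lemma 1

Fix $(p,v)\in H$. Let $V$ be $\mathbb R^n$ modulo constants, of dimension $N=n-1$. The kernel $K_p$ induces a linear map $A$ on $V$, and each $\delta_s$ lies in $V^*$. On the affine hull of the environments, the map
$$E\mapsto(A,\delta_1,\dots,\delta_r)\in\operatorname{End}(V)\times(V^*)^r \tag{4}$$
is affine. It is also onto, as one sees by taking $P_0=P_1$. We may therefore compute codimensions in its target.

Suppose the order is $j$. Let $\chi$ be the monic polynomial of least degree with $\chi(A)v=0$ in $V$, and let $e\ge1$ be its degree. The corresponding polynomial for $A^{t^*-1}v$ is $\chi/\gcd(\chi,z^{t^*-1})$. Hence $\chi=z^{e-j}\chi'$ with $\chi'$ monic of degree $j$.

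The data $Av,\dots,A^{e-1}v,\chi'$ involve $N(e-1)+j$ parameters and determine $A$ on an $e$-dimensional subspace. This leaves $N(N-e)$ parameters for $A$. For each $e$, the maps $A$ of order $j$ thus form a set of dimension at most $N^2-N+j$, which is codimension at least $N-j$.

Given such an $A$, the $T$ vectors $A^{t-1}v$ in the window span a space of dimension $\min(j,T)$. Annihilating this space imposes $r\min(j,T)$ independent linear conditions on the $\delta_s$. The total codimension is at least $N-j+r\min(j,T)$. All conditions are semialgebraic, so Fact 1 applies. ∎

### Proof of Theorem 1

For $\dim H=n$, the bound of Lemma 1 is
$$1-(m-2)j\ \text{ if }j\le T,\qquad\text{and at most }\ n-rT\ \text{ if }j>T. \tag{5}$$

(a) Apply (5) to the pairs $(p,p)$ with $p$ nonconstant. The remaining models are the lotteries, which form a segment and have order zero.

(b) Use the pairs $(p,p)$ with $p\in\mathcal H$ nonconstant. The bound is at most $\dim\mathcal H-(n-1)<0$ if $j\le T$, and at most $\dim\mathcal H-rT<0$ otherwise.

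(c) Take
$$H=\{(c+\eta v,\,v):\ \min v=0,\ \max v=1,\ c,\eta\ge0,\ c+\eta\le1\}.$$
This set is compact and has dimension $n$. Since $t^*=1$, every pair has order at least one, so both bounds in (5) are negative. For almost every environment, the continuous function $\max_{s\le r,\,t\le T}|\delta_sK_p^{t-1}v|$ therefore has a positive minimum $\kappa$ on $H$. Every model occurs in $H$ with $\eta=\max p-\min p$, and $\delta_sK_p^{t-1}p=\eta\,\delta_sK_p^{t-1}v$. Take $C=1/\kappa$. ∎

### Proof of Theorem 2

(a) The $rT$ functionals $\delta_sA^i$, for $s\le r$ and $0\le i<T$, are independent for some $(A,\delta)$: let $A$ shift a basis of $V^*$ and place the $\delta_s$ at spacing $T$. By (4), the functionals $\delta_sK_{1/2}^i$ are then independent for almost every environment. Their common kernel in $\mathbb R^n$ has dimension $n-rT\ge2$, so it contains a nonconstant vector $v^0$.

The equations $\delta_sK^i_{1/2+\eta v}v=0$ hold at $(\eta,v)=(0,v^0)$, where their derivative in $v$ is onto. For small $\eta\ne0$ they therefore have a solution $v$ near $v^0$. The model $1/2+\eta v$ is as required.

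(b) Choose $p\in(0,1)^n$ with distinct entries, and a row vector $\xi$ with $\xi1=0$ and $\xi p=1$. Let $U$ be the matrix with all entries $1/n$. For small $\eta>0$, put
$$B=\eta\,p^{-2}\xi,\qquad P_0=U-\operatorname{diag}(p)B,\qquad P_1=P_0+B.$$
These are positive stochastic matrices with $K_p=U$, so (2) holds with $\lambda=0$. At this solution, the derivative of $K_pp-\lambda p-c$ is
$$(h,\dot\lambda,\dot c)\mapsto Uh+\eta p^{-2}h-\dot\lambda p-\dot c.$$
Since $Uh$ is constant, this map is onto, and its kernel projects isomorphically onto the space of $h\in\operatorname{span}(p^2,p^3)$.

As $n>m$, the vectors $1,p,\dots,p^m$ are independent. Take $\mu_m$ uniform, and take $\delta_1,\dots,\delta_r$ small, annihilating $1$ and $p$, and independent on $\operatorname{span}(p^2,p^3)$. Then (2), together with $\delta_sp=0$ for all $s$, is a system of $n+r$ equations in $n+2$ unknowns whose derivative is onto. In every nearby environment it has a nearby solution manifold of dimension $3-m$. The scalars $\lambda,c$ are smooth functions of the nonconstant $p$, and every solution is permanently fair. ∎

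### Proof of Lemma 2

(a) The density $\nu K_p$ is Lipschitz in $\nu$ and in the environment, uniformly in $p$. With those two fixed,
$$\nu K_p=\nu P_0+\int\nu(x)p(x)B(x,\cdot)\,dx.$$
The map $x\mapsto B(x,\cdot)\in L^1$ is a uniform limit of maps with finitely many values. Hence the right side is continuous from $\Pi$ to $L^1$. By induction, $\nu K_p^t$ is jointly continuous in $L^1$, and pairing it with $p$ preserves continuity.

(b) Since $\varphi_i=1$ on $C_i$, we have $\psi_iK_p=\sum_l\bar K_{\bar p}(i,l)\psi_l$. Iterate this identity.

(c) The operators $R_k$ are contractions on $L^1$, and $R_kf\to f$ for continuous $f$. So they converge to the identity uniformly on compact subsets of $L^1$. Take $\bar\mu_s(i)=\int_{Q_i}\mu_s$ and $\bar P_y(i,l)=\int_{Q_l}P_y(x_i,\cdot)$, where $x_i$ is the centre of $Q_i$. The resulting cell environments converge to $E$, because $x\mapsto P_y(x,\cdot)$ is uniformly continuous with compact range. Arbitrarily small changes move the finite environments into the prescribed dense sets.

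(d) For $f\in L^1$,
$$\Bigl|\int f(p_k-p_k')\Bigr|\le\|f-R_kf\|_1+\|f\|_1\|\bar p_k-\bar p_k'\|_\infty\to0.\qquad∎$$

### Proof of Lemma 3

Consider the following system in $p'\in L^\infty$ and scalars $q_0',\dots,q_{j-1}',c'$, with $q_j'=1$:
$$\sum_{i=0}^jq_i'K_{p'}^ip'=c',\qquad \delta_sK_{p'}^ip'=0\quad(s\le r,\ 0\le i<j). \tag{6}$$
For a solution, each sequence $\delta_sK_{p'}^ip'$ obeys a linear recurrence of order $j$ and starts with $j$ zeros. So a solution with $0\le p'\le1$ is permanently fair.

Write $K=K_p$, $b_i=Bv_i$ and $W=\operatorname{span}(1,v_0,\dots,v_{j-1})$. The space $W$ is invariant under $K$ and has dimension $j+1$. By (1), varying $p$ in a direction $h$ varies the $v_i$ by
$$\dot v_0=h,\qquad \dot v_{i+1}=K\dot v_i+b_ih. \tag{7}$$
Variations of the scalars correspond bijectively to elements $w=\dot c-\sum_{i<j}\dot q_iv_i$ of $W$. The derivative of (6) at the solution (3) is thus
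$$\Lambda(h,w)=(Gh-w,\ \ell h),\qquad Gh=\sum_{i=0}^jq_i\dot v_i,\qquad \ell h=(\delta_s\dot v_i)_{s\le r,\ i<j}.$$
By (7), $G$ is multiplication by $M$ plus an operator with values in the range of $K$. With $K$ and the $q_i$ fixed, these formulas define $\Lambda$ and $M$ for arbitrary data $(b_i,\delta_s)$. Note that $\ell$ does not involve $b_{j-1}$.

*Step 1: data with an invertible derivative.* We first choose bounded $\delta_s^*$ annihilating $W$, continuous $b_0^*,\dots,b_{j-2}^*$, and a continuous $g>0$ such that
$$w\mapsto\ell^*(gw)\quad\text{maps }W\text{ onto }\mathbb R^{rj}. \tag{8}$$
These data need not come from an environment.

If $m=3$ and $j=1$, take $g=p^2$. The range of $p$ contains an interval, so $1,p,p^2,p^3$ are independent. Choose $\delta_1^*,\delta_2^*$ annihilating $1,p$ and dual to $p^2,p^3$.

If $m=2$, Fact 3 gives $\delta^*$ with values $\pm1$ that annihilates $W$. Choose a continuous $g$ with $\int\delta^*g\ne0$, and add a constant to make it positive. The coordinate of (8) with $i=0$ is then a nonzero functional. For $i\ge1$, the $i$th coordinate is
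$$w\mapsto\int\delta^*b_{i-1}^*gw$$
plus a functional determined by $b_0^*,\dots,b_{i-2}^*$. As $b_{i-1}^*$ ranges over the continuous functions, the displayed functional ranges over the whole dual of $W$, because $\delta^*gw=0$ forces $w=0$. We can therefore make the $j$ coordinates independent one at a time.

In both cases, fix a subspace $W_0\subset W$ on which (8) is an isomorphism, and set $b_{j-1}^*=Z/g$. Then $G^*$ is multiplication by $Z/g$ plus a bounded operator independent of $Z$. As $Z\to\infty$, it becomes invertible, and $Z(G^*)^{-1}$ converges in norm to multiplication by $g$. Fix $Z$ so large that $\ell^*(G^*)^{-1}$ is an isomorphism on $W_0$ and $M^*>0$. Then $\Lambda^*$ is invertible on $L^\infty\times W_0$.

*Step 2: moving towards these data.* Choose bounded $\xi_0,\dots,\xi_{j-1}$ with integral zero that are dual to $v_0,\dots,v_{j-1}$. Put $J(x,x')=\sum_{i<j}(b_i^*-b_i)(x)\,\xi_i(x')$. Keeping $\mu_m$ fixed, define $E_z$ by
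$$P_{0,z}=P_0-z\,p(x)J,\qquad P_{1,z}=P_1+z\,(1-p(x))J,\qquad \mu_{s,z}=\mu_s+z(\delta_s^*-\delta_s). \tag{9}$$
For small $z$ this is an environment, since $E$ is regular and $p$ is continuous. The kernel $K_p$ is unchanged and the new $\delta_s$ annihilate $W$, so (3) still solves (6).

The data of $E_z$ are $(1-z)(b_i,\delta_s)+z(b_i^*,\delta_s^*)$. Hence $\Lambda_z$ is polynomial in $z$, with $\Lambda_1=\Lambda^*$. Since $M\equiv0$, the multiplier is $zM^*$.

Identify $W_0$ with $\mathbb R^{rj}$ and divide the first component of $\Lambda_z$ by $zM^*$. The result is the identity plus an operator with values in the fixed finite-dimensional space
$$\bigl((\operatorname{range}K+W)/M^*\bigr)\times\mathbb R^{rj}.$$
It is invertible exactly when its determinant on that space is nonzero. This determinant is a rational function of $z$ that is nonzero at $z=1$. So $\Lambda_z$ is invertible for all sufficiently small $z>0$.

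*Step 3: persistence.* Fix such a $z$ with $E_z$ within $\varepsilon/2$ of $E$. Restrict the scalars in (6) to the affine subspace corresponding to $W_0$. The system is polynomial in its unknowns, and it and its derivative depend continuously on the environment. The implicit function theorem gives a solution in every environment near $E_z$, with $p'$ arbitrarily close to $p$ in $L^\infty$. As $p$ is bounded away from $0$ and $1$, this $p'$ is a model. ∎

### Proof of Theorems 3 and 4

*Impossibility statements.* Consider the maps that assign to an environment each of the following sets:

- the models that are fair from $t^*$ on;
- the models that are fair from $t^*$ on and constant on a given cube with rational vertices;
- the models with $P_0p$ constant.

There are countably many such maps. Their values contain the lotteries. The first two kinds have closed graph by Lemma 2(a), and the third because $(P_0p)(x)$ is continuous in $(E,p)$ for each $x$. Let $\mathcal R$ be the generic set on which Fact 2 holds for all of them.

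Fix $E\in\mathcal R$. Choose cell environments $E_k\to E$ whose finite environments are positive, have $\bar P_0$ invertible, and satisfy Theorem 1(a,b) with $T=n+1$ for every $t^*$. In (b) we use all classes defined by the equality of three coordinates, each of which has dimension $n-2$. Any model $p$ in one of the listed sets for $E$ is a limit of models $p_k$ in the corresponding sets for $E_k$. If the vectors $\bar p_k$ are eventually constant, Lemma 2(d) makes $p$ a limit of lotteries, and hence a lottery.

Suppose $p$ is fair from $t^*$ on and constant on a rational cube. For large $k$ that cube contains three cells, so $\bar p_k$ is constant by Theorem 1(b). This proves Theorem 4(a). Similarly, if $P_0p_k$ is constant in $E_k$, then so is $\bar P_0\bar p_k$, and hence so is $\bar p_k$. Therefore, in $E$,
$$P_0p\text{ constant}\ \Longrightarrow\ p\text{ is a lottery}. \tag{10}$$

Suppose $m\ge4$ and $p$ is fair from $t^*$ on. By Theorem 1(a), each $\bar p_k$ forgets at $t^*$. For any densities $\nu,\nu'$, Lemma 2(b) gives $(R_k\nu-R_k\nu')K_{p_k}^{t^*-1}p_k=0$ in $E_k$. In the limit, $(\nu-\nu')K_p^{t^*-1}p=0$, so $p$ forgets at $t^*$. The converse is immediate. This proves Theorems 4(b) and 3(c).

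Suppose $m=3$ and $p$ is permanently fair. By Theorem 1(a), $\bar K_{\bar p_k}\bar p_k=\lambda_k\bar p_k+c_k$. A stochastic matrix does not increase the difference between the largest and smallest entries of a vector, so we may take $|\lambda_k|\le1$ and $|c_k|\le2$. Testing against $R_k\nu$ and passing to a subsequence gives (2). By (1), this reads
$$p\cdot(\lambda-Bp)=P_0p-c,$$
where $Bp$ and $P_0p$ are continuous. If $Bp\equiv\lambda$, then $p$ is a lottery by (10). Otherwise $p$ agrees with a continuous function on some cube. If $p$ is deterministic, it is constant on that cube, and so is a lottery by Theorem 4(a). This proves the second sentence of Theorem 3(b).

*A construction.* Take a cell environment of level $k$ and a vector $a\in(0,1)^n$ that is permanently fair in its finite environment. Choose a continuous model $p'$, with $0<p'<1$, that is nonconstant on every cell and has cell averages $a$. We can make $\int p'(1-p')$ as small as we like by using values near $0$ and $1$ with thin transitions. By Lemma 2(b), $p'$ is permanently fair.

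Now mix every initial and transition density with the uniform density, giving the latter weight $1/k$. This multiplies $\operatorname{gap}_t$ by $(1-1/k)^t$ and makes the environment regular. With $f=\sum_{i\ge1}q_iv_{i-1}$, Eq. (3) for $p'$ becomes
$$P_0f+p'M=c.$$
Both $P_0f$ and $M$ are linear combinations of the $\varphi_i$, so they are constant on each cell. Since $p'$ is not, $M$ vanishes on every cell, and hence everywhere. Lemma 3 therefore applies if $m=2$.

If $a\equiv1/2$, then $P_0p'$ and $P_1p'$ are the same constant. In that case $j=1$, and Lemma 3 also applies if $m=3$.

*Existence in Theorem 3(b).* Take $a\equiv1/2$. The regular environments just constructed are dense by Lemma 2(c). By Lemma 3, each is a limit of open sets of environments having a nonconstant permanently fair model. The union of these sets is dense and open.

*Theorem 4(c).* Use the same construction with $a\equiv1/2$, for any $m$, and rename $p'$ as $p$. Then $Bp=0$ and $K_pp$ equals a constant $c$. Perturb the kernels as in (9) with $b_0^*=1$. In the new environment, the derivative of $p\mapsto K_pp$ is $h\mapsto K_ph+zh$. It is invertible for small $z>0$, since $K_p$ has finite rank. So the equation $K_pp=c$ has a nonconstant solution in $\Pi$ for all environments near the perturbed one. This again gives a dense open set.

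*Theorem 3(a).* Let $F(E)$ be the compact set of permanently fair models, and put
$$D_N=\Bigl\{p\in\Pi:\int p(1-p)<1/N\Bigr\}.$$
The set $D_N$ is open, because $\int p^2$ is weakly lower semicontinuous. For each $O$ in a countable base of $\Pi$, let $\mathcal G_{O,N}$ be the interior of $\{E:F(E)\cap O\cap D_N\ne\emptyset\}$. The boundary of an open set is closed and nowhere dense. So a generic $E$ lies in $\mathcal R$ and in none of the boundaries of the sets $\mathcal G_{O,N}$.

Fix such an $E$, an integer $N$, and a model $p\in F(E)\cap O$. Take $E_k\to E$ as above and $p_k\in F(E_k)$ with $p_k\to p$. Put $a_k=\eta_k+(1-2\eta_k)\bar p_k$, and add $\bar K_{\bar p_k}-\bar K_{a_k}$ to both finite kernels. If $\eta_k>0$ tends to zero fast enough, the kernels stay positive and the environments still converge to $E$. The kernel induced by $a_k$ is now the old $\bar K_{\bar p_k}$, so $a_k\in(0,1)^n$ is permanently fair.

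Apply the construction to $a_k$, choosing $p_k'\in D_N$, and call the resulting regular environment $E_k'$. Then $E_k'\to E$, and $p_k'\in O$ for large $k$ by Lemma 2(d). Lemma 3 puts $E_k'$ in the closure of $\mathcal G_{O,N}$. Hence $E$ is in that closure, and since it is not on the boundary, $E\in\mathcal G_{O,N}$.

Thus each $D_N\cap F(E)$ is dense and open in $F(E)$. By Baire's theorem their intersection is dense in $F(E)$, and it consists of deterministic models. Those sufficiently close to the lottery $1/2$ are nonconstant. ∎

### Proof of Corollary 1

Otherwise, for each $T$ there is a model in $\mathcal H$ that is feasible with $\tau=1/T$ and has utility above $\max(0,\int u)+\varepsilon$. The class $\mathcal H$ is compact, so a subsequence converges to some $p\in\mathcal H$ with at least that utility. By Lemma 2(a), $p$ is fair from $t^*$ on. By Theorem 3(c) or 4(a), it is a lottery, which is a contradiction. ∎

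### Proof of Proposition 1

Let $p>0$ be nonconstant and permanently fair. The matrix $K_p-I$ is an irreducible birth-and-death generator. It is therefore diagonalizable over the reals, and its kernel consists of the constants. Write $p=c+f_1+\dots+f_j$, where $1\le j\le n-1$ and the $f_i$ are eigenvectors with distinct nonzero eigenvalues $\lambda_i$:
$$p(x)\Bigl[\alpha_x\bigl(f_i(x+1)-f_i(x)\bigr)-\beta_x\bigl(f_i(x)-f_i(x-1)\bigr)\Bigr]=\lambda_if_i(x). \tag{11}$$
The vectors $1,f_1,\dots,f_j$ are independent. Each $f_i$ is a polynomial in $K_p$ applied to $p$, so permanent fairness gives $\delta_sf_i=0$ for all $s$ and $i$. Dividing $p$, $c$, the $f_i$ and the $\lambda_i$ by $p(1)$ preserves all these equations, so we may assume $p(1)=1$.

The $2j$ numbers $\lambda_i,f_i(1)$ determine $c=1-\sum_if_i(1)$. Through (11) for $x<n$, they then determine all the $f_i$ and $p$ as rational functions.

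Equation (11) at $x=n$ is a further rational condition, and it is not an identity. Indeed, if $\lambda_i>0$ and $f_i(1)=1/j$, the recursion makes every $f_i$ positive and strictly increasing. The two sides of (11) at $x=n$ then have opposite signs.

Hence the parameters for which (11) holds, $p>0$, and $1,f_1,\dots,f_j$ are independent form a semialgebraic set of dimension at most $2j-1$. This set does not depend on the initial distributions. For each of its points, the equations $\delta_sf_i=0$ impose $rj\ge2j$ independent conditions on those distributions. By Fact 1, for almost every choice of them there is no solution, for any $j$. ∎
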